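# The Price of Lower Bounds and the Running Time of the Sum-type Capacity Inverse Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

*In the capacity inverse minimum cost flow problem under the sum-type weighted Hamming distance, a given flow must be made optimal by changing arc bounds of least total penalty. The problem is NP-hard whether or not lower bounds may be changed. We show that this freedom nevertheless affects the running time. Consider an $n$-node assignment network with costs in $\{0,\dots,C\}$, penalty $1$ for changing an upper bound and penalty $\rho\ge1$ for changing a lower bound. With $q=\min\{\rho,C,n\}$, we solve the problem in $(5q)^n$ time, up to a polynomial factor. Under the Exponential Time Hypothesis, $(q+1)^{\Omega(n)}$ time is necessary, both for constant and for regularly growing $q$. For unrestricted costs, the time is therefore $2^{\Theta(n)}$ for each fixed $\rho$, but $n^{\Theta(n)}$ when lower bounds are frozen. For general networks and penalties, we give a randomized $(1+\varepsilon)$-approximation in $(e/\varepsilon)^n$ time, up to a polynomial factor.*

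**Keywords:** *Inverse problem, minimum cost flow problem, Hamming distance, exact algorithm, Exponential Time Hypothesis*

## 1. Introduction

An inverse optimization problem starts from a feasible solution and asks for the cheapest change of the data that makes it optimal. Here the underlying problem is

$$\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\ :\ \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\ \ \forall i\in V,\quad \boldsymbol l\le \boldsymbol x\le \boldsymbol u\Big\},\tag{1}$$

on a network $G(V,A,\boldsymbol l,\boldsymbol u,\boldsymbol c)$ with $n$ nodes and $m$ arcs. The capacity inverse minimum cost flow (CaIMCF) problem makes a feasible flow $\boldsymbol x^0$ optimal by changing bounds.

Güler and Hamacher [8] introduced the problem with changes to $\boldsymbol u$ only. They proved NP-hardness under the $l_1$ norm by a reduction from the feedback arc set problem. Aman and Tayyebi [2] used Hamming distances and allowed changes to $\boldsymbol l$ as well. They proved that the sum-type problem is strongly NP-hard on assignment networks, by a reduction from the node cover problem. Liu and Yao [13] proved APX-hardness under the sum-type distance. Bérczi et al. [3] studied the parameterized complexity of the underlying task of destroying all negative cycles.

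Aman and Tayyebi name the adjustable lower bounds as one of two differences between their model and that of [8]. This suggests a question which, to our knowledge, has not been asked:

*Does the freedom to change lower bounds make the problem easier, and how does the answer depend on their price?*

NP-hardness cannot separate the two models. Neither can the reductions above, because both the node cover problem and the feedback arc set problem [11] can be solved in about $2^n$ steps. We answer the question on assignment networks by determining the optimal running time up to a constant factor in the exponent, assuming the Exponential Time Hypothesis (ETH). If a lower bound is $\rho$ times as expensive as an upper bound and the costs lie in $\{0,\dots,C\}$, that time is

$$\big(1+\min\{\rho,C,n\}\big)^{\Theta(n)}.$$

Theorems 4.1 and 4.3 give the precise statements. The algorithms behind this result apply to general networks.

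Section 2 fixes the notation. Section 3 presents two exact algorithms and an approximation scheme. Section 4 treats assignment networks and proves the matching hardness result. Section 5 compares the results and methods with earlier work, and Section 6 concludes.

## 2. Preliminaries

In this section, we put the problem in combinatorial form and state our complexity assumption. Costs are integers and penalties are nonnegative rationals. The notation $O^*$ hides factors polynomial in the input length.

Let $E$ be the arc set of the residual network of $\boldsymbol x^0$, and let $d_a$ be the cost of $a\in E$. An arc $(i,j)\in A$ with $x^0_{ij}<u_{ij}$ gives a *forward* residual arc $(i,j)$ of cost $c_{ij}$. If $x^0_{ij}>l_{ij}$, it gives a *reverse* residual arc $(j,i)$ of cost $-c_{ij}$.

A residual arc disappears when its bound is moved to $x^0_{ij}$. We call the arc *soft* if the instance permits this move, and write $w_a$ for the penalty of the move. The other arcs are *hard*. A set $F$ of soft arcs is *feasible* if $E\setminus F$ contains no negative directed cycle. By [2, Proposition 3.3 and formulation (9)], the sum-type problem is

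$$z=\min\{w(F): F\text{ is feasible}\}.\tag{2}$$

We assume that the hard arcs contain no negative cycle, since otherwise no feasible set exists.

A potential $\pi\in\mathbb R^V$ *satisfies* an arc $a=(i,j)$ if $\pi_j-\pi_i\le d_a$, and *violates* it otherwise. If $H\subseteq E$ has no negative cycle, let $\pi^H_j$ be the least cost of a path in $H$ ending at $j$, the empty path included. The next lemma collects standard facts about shortest paths [1].

**Lemma 2.1.**

(a) The arcs satisfied by a potential contain no negative cycle.

(b) If $H$ has no negative cycle, then $\pi^H$ is integral and satisfies all arcs of $H$. Moreover, $H$ contains a shortest path forest $T$ with at most $n-1$ arcs, and $\pi^{H'}=\pi^H$ whenever $T\subseteq H'\subseteq H$.

Hence $z$ is the least penalty of the arcs violated by an integral potential that satisfies all hard arcs.

An *assignment instance* has $n/2$ nodes $i$ with supply $1$ and $n/2$ nodes $i'$ with demand $1$. It contains all arcs $(i,i')$, with $x^0_{ii'}=1$, and some arcs $(i,j')$ with $i\ne j$ and $x^0_{ij'}=0$. Every arc has bounds $0$ and $1$. We may *forbid* $(i,j')$ by lowering its upper bound, at penalty $1$. We may *fix* $(i,i')$ by raising its lower bound, at penalty $\rho\in\{1,2,\dots\}\cup\{\infty\}$. The value $\rho=\infty$ means that lower bounds are frozen.

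**Lemma 2.2.** Let $D$ be a digraph without loops or parallel arcs, whose arcs have integer costs $d_{ij}\ge-R$. Opposite arcs are allowed. Form an assignment instance with an arc $(i,i')$ of cost $R$ for each node of $D$, and an arc $(i,j')$ of cost $R+d_{ij}$ for each arc of $D$. Then $z$ is the least penalty for destroying all negative cycles of $D$, where deleting an arc costs $1$ and deleting a node costs $\rho$.

**Proof.** The only residual arc leaving $j'$ is $(j',j)$, of cost $-R$. Thus residual cycles correspond to cycles of $D$ of the same cost. Forbidding $(i,j')$ destroys the cycles through the arc $(i,j)$, and fixing $(j,j')$ destroys those through the node $j$. □

ETH asserts that, for some positive constant $\gamma'$, 3-SAT with $N$ variables cannot be solved in $O^*(2^{\gamma'N})$ time. We use it through the following problem.

**The 3-Coloring problem:**
*Instance:* An undirected graph $\bar G$ with $N$ nodes and maximum degree at most $4$.
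*Question:* Does $\bar G$ have a proper coloring with three colors?

The sparsification lemma [9] and the linear-size reductions of [7] give the following known result; see also [6].

**Lemma 2.3.** Under ETH, there is $\gamma>0$ such that the 3-Coloring problem cannot be solved in $O^*(2^{\gamma N})$ time. The same holds for randomized algorithms if ETH is assumed for them.

## 3. The Single-exponential Cases

In this section, the network is arbitrary. We treat three cases: cheap lower bounds, small costs, and approximate solutions.

### 3.1. Cheap lower bounds

We first give an algorithm that is fast when few bounds per node need to be changed. It follows Matoušek's method for optimization with few violated constraints [14], with a counting argument due to Clarkson [4].

Number the residual arcs $a_1,a_2,\dots$ and put $\tilde d_{a_t}=d_{a_t}+(n+1)^{-t}$. The cost of a cycle grows by less than $1$, so the negative cycles are unchanged.

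Distinct cycles $Z,Z'$ now have distinct mean costs. Indeed,

$$|Z'|\,\tilde d(Z)-|Z|\,\tilde d(Z')=\beta_0+\sum_{t\ge1}\beta_t(n+1)^{-t},$$

where the $\beta_t$ are integers, not all zero, and $|\beta_t|\le n$ for $t\ge1$. In this finite sum, the first nonzero term exceeds the sum of all later terms in absolute value.

For $H\subseteq E$, let $P(H)$ be the set of points $(\lambda,\pi)\in\mathbb R^{n+1}$ with $\lambda\ge0$, $\pi\le0$ and

$$\pi_j-\pi_i\le\tilde d_a+\lambda\tag{3}$$

for every $a=(i,j)\in H$. One point is *better* than another if its pair $(\lambda,-\sum_i\pi_i)$ is lexicographically smaller.

The set $P(H)$ has a unique best point $y(H)$, computable in polynomial time. Its first coordinate $\lambda(H)$ is $0$ if $H$ has no negative cycle, and is minus the minimum cycle mean otherwise. Its potential is the shortest path potential for the costs $\tilde d+\lambda(H)$, which is the coordinatewise largest admissible one.

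For $F\subseteq E$, let $\phi(F)$ be the set of arcs of $E$ for which (3) fails at $y(E\setminus F)$. Then $\phi(F)\subseteq F$, and $y(E\setminus F)\in P(E\setminus\phi(F))\subseteq P(E\setminus F)$. Therefore

$$y(E\setminus\phi(F))=y(E\setminus F).\tag{4}$$

Call $F$ *stable* if $\phi(F)=F$. The empty set is stable, and by (4) so is every set $\phi(F)$.

**Lemma 3.1.** The number of stable sets with at most $k$ arcs is at most $(n+k+2)\binom{n+k+1}{n+1}$.

**Proof.** Let $F$ be stable and put $y=y(E\setminus F)$. The points with $\lambda\ge0$ and $\pi\le0$ that are better than $y$ form a convex set $K$. This set and the halfspaces (3) for $a\in E\setminus F$ have empty intersection. By Helly's theorem, at most $n+2$ of these sets already have empty intersection. One of them is $K$, because all the halfspaces contain $y$. Hence there is $B\subseteq E\setminus F$ with $|B|\le n+1$ such that no point of $P(B)$ is better than $y$.

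If $B\subseteq H\subseteq E\setminus F$, then $y\in P(H)\subseteq P(B)$, so $y(H)=y$. As $F$ is stable, it is exactly the set of arcs for which (3) fails at $y(H)$. Thus $H$ determines $F$.

Now put each arc into $H$ independently with probability $p=(n+1)/(n+k+1)$. The events $B\subseteq H\subseteq E\setminus F$ are disjoint for different stable sets $F$. If $|F|\le k$, the event has probability at least $p^{n+1}(1-p)^k$. Finally, $n+1$ is a mode of the binomial distribution with parameters $n+k+1$ and $p$, so

$$\binom{n+k+1}{n+1}p^{n+1}(1-p)^k\ge\frac1{n+k+2}.$$

The bound follows. □

**Algorithm 1.**

**Input:** An instance of (2) and an integer $k$ with $0\le k\le|E|$.

**Step 1:** Start a list containing only the empty set, marked as unprocessed.

**Step 2:** If all listed sets are processed, go to Step 4. Otherwise, choose an unprocessed set $F$ and mark it as processed. If $F$ is feasible, repeat Step 2.

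**Step 3:** Find the minimum mean cycle of $E\setminus F$ under $\tilde d$. For each soft arc $a$ on it, add $\phi(F\cup\{a\})$ to the list, provided this set is new and has at most $k$ arcs. Go to Step 2.

**Step 4 (output):** Return a listed feasible set of least penalty, if there is one.

**Theorem 3.2.** Algorithm 1 runs in $O^*\big(\binom{n+k}{n}\big)$ time, and hence in $O^*\big((e(1+k/n))^n\big)$ time. If some optimal solution changes at most $k$ bounds, the algorithm returns an optimal solution.

**Proof.** Every listed set is stable and has at most $k$ arcs. If the list is kept in a search tree, each set is processed in polynomial time. Lemma 3.1 gives the running time.

Let $F^*$ be optimal with $|F^*|\le k$. Among the listed subsets of $F^*$, choose $F$ with $\lambda(E\setminus F)$ smallest. Such a set exists because the empty set is listed.

Suppose that $\lambda(E\setminus F)>0$. The unique minimum mean cycle of $E\setminus F$ is then negative, so it contains an arc $a\in F^*$. Removing $a$ strictly decreases $\lambda$. The set $F'=\phi(F\cup\{a\})$ is contained in $F^*$, so it is listed. By (4), $\lambda(E\setminus F')<\lambda(E\setminus F)$, a contradiction. Hence $F$ is feasible, and $w(F)\le w(F^*)$. □

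**Corollary 3.3.** Suppose that $\boldsymbol c\ge0$ and all penalties are positive. Let $h$ be the number of arcs with $x^0_{ij}>l_{ij}$. Suppose that each of these lower bounds may be raised to $x^0_{ij}$ at a penalty at most $\rho$ times the smallest upper bound penalty, where $\rho\ge1$. Then (2) can be solved in $O^*\big((e(1+\rho h/n))^n\big)$ time. If $\rho=1$ and $h\le n$, it can be solved in $O^*(4^n)$ time.

**Proof.** The set of all $h$ reverse arcs is feasible, since forward arcs have nonnegative costs. Let an optimal set contain $h_1$ reverse arcs and $h_2$ forward arcs. The penalty of these forward arcs is at most that of the other $h-h_1$ reverse arcs. Thus $h_2\le\rho(h-h_1)$, and so $h_1+h_2\le\rho h$. Apply Theorem 3.2, using $\binom{2n}{n}\le4^n$ for the last assertion. □

The condition $h\le n$ holds, for example, when the arcs above their lower bounds form a forest.

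### 3.2. Small costs

The next algorithm sweeps through the values of the potential, in the manner of exact algorithms for channel assignment [10].

**Proposition 3.4.** If $|c_{ij}|\le C$ for all arcs, then (2) can be solved in $O^*((C+3)^n)$ time.

**Proof.** A *state* declares each node either unplaced, or placed with an *age* in $\{0,\dots,C+1\}$. There are two kinds of moves.

- A *tick* increases every age below $C+1$ by one, at no charge.
- A *placement* gives age $0$ to an unplaced node $j$. For each previously placed node $i$, of age $t_i$, it pays for the arcs $a=(i,j)$ with $t_i>d_a$ and the arcs $a=(j,i)$ with $-t_i>d_a$. The move is not allowed if one of these arcs is hard.

Consider a sequence of moves that starts with no node placed and ends with all nodes placed. Let $\pi_j$ be the number of ticks before $j$ is placed. At that placement, $t_i=\min\{\pi_j-\pi_i,\,C+1\}$. Since $|d_a|\le C$, the truncation affects neither comparison. The sequence therefore pays exactly once for each arc violated by $\pi$.

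Conversely, every integral potential satisfying the hard arcs arises in this way, up to an additive constant. Thus (2) is a shortest path problem with nonnegative lengths on $(C+3)^n$ states, each having at most $n+1$ moves. □

### 3.3. Approximate solutions

Now let the costs and penalties be arbitrary. We remove the soft arcs of penalty zero in advance, and we may assume that $z>0$.

A *trial* with parameter $\zeta>0$ builds a set $H$ from all hard arcs and a random sample of the soft arcs. Each soft arc $a$ is included independently with probability $1-\exp(-nw_a/\zeta)$. If $H$ has no negative cycle, the trial returns the arcs violated by $\pi^H$. They form a feasible set by Lemma 2.1. The analysis uses Clarkson's sampling argument [5].

**Theorem 3.5.** For $0<\varepsilon\le1$, a feasible set of penalty at most $(1+\varepsilon)z$ can be found with probability at least $1/2$ in $O^*((e/\varepsilon)^n)$ time and polynomial space.

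**Proof.** Fix an optimal set $F^*$, and first suppose that

$$z/(1+1/n)\le\zeta\le z.\tag{5}$$

Put $\theta=n/(\varepsilon\zeta)$. Let $H^+$ contain all hard arcs, and each soft arc $a\notin F^*$ independently with probability $p_a=1-\exp(-\theta w_a)$. Then $H^+$ has no negative cycle. Let $T$ be a shortest path forest of $H^+$.

For a soft arc $a\notin F^*$, let $\mathcal E_a$ be the event that $\pi^{H^+\setminus\{a\}}$ violates $a$. This event is independent of whether $a\in H^+$. If $\mathcal E_a$ occurs and $a\in H^+$, then $a\in T$ by Lemma 2.1(b). Consequently $\sum_ap_a\Pr[\mathcal E_a]\le n-1$.

Let $W$ be the penalty of the arcs outside $F^*$ that $\pi^{H^+}$ violates. Since $xe^{-x}\le1-e^{-x}$,

$$\mathbb E[W]=\sum_aw_a(1-p_a)\Pr[\mathcal E_a]\le\frac1\theta\sum_ap_a\Pr[\mathcal E_a]\le\Big(1-\frac1n\Big)\varepsilon\zeta .$$

By Markov's inequality, $W\le\varepsilon\zeta$ with probability at least $1/n$.

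We can generate the set $H$ of a trial from $H^+$. Keep each soft arc of $H^+$ independently with probability $(1-\exp(-\varepsilon\theta w_a))/p_a$, which is at least $\varepsilon$ by concavity. Then sample the arcs of $F^*$ as in the trial. Given $H^+$, we obtain $T\subseteq H\subseteq H^+$ with probability at least

$$\varepsilon^{n-1}\exp(-nz/\zeta)\ge\varepsilon^{n-1}e^{-n-1}.$$

In that event $\pi^H=\pi^{H^+}$, so the returned penalty is at most $z+W$. One trial therefore succeeds with probability at least $\varepsilon^{n-1}/(ne^{n+1})$, and $O^*((e/\varepsilon)^n)$ trials suffice.

It remains to find $\zeta$. The heaviest arc $a$ of $F^*$ has $w_a\le z\le2mw_a$. Hence (5) holds for one of the polynomially many values $w_a(1+1/n)^t$, where $a$ is soft, $t$ is an integer and $1\le(1+1/n)^t\le2m$. We try them all and keep the best set returned. □

## 4. The Assignment Case

In this section, we determine the running time on assignment instances.

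**Theorem 4.1.** An assignment instance with fixing penalty $\rho$ and costs in $\{0,\dots,C\}$, where $C\ge1$, can be solved in $O^*((5q)^n)$ time, with $q=\min\{\rho,C,n\}$.

**Proof.** For finite $\rho$, Corollary 3.3 with $h=n/2$ gives the base $e(1+\rho/2)\le5\rho$. Proposition 3.4 gives the base $C+3\le5C$. Theorem 3.2 with $k=|E|\le n^2/4$ gives the base $e(1+n/4)\le5n$. □

For the hardness result, each node of the network must carry the colors of many nodes of $\bar G$. The difficulty is that two nodes of $D$ are linked by at most two inequalities, which cannot express a general relation between two lists of colors. We arrange the instance so that two nodes from different classes have at most one pair of positions to avoid.

**Proposition 4.2.** Given an instance $\bar G$ of the 3-Coloring problem and an integer $r\ge1$, one can generate at most $2^{\,2N/r+2^{6r+6}}$ assignment instances, each with a threshold $L$ and each in time polynomial in $N$ and $2^r$, with the following properties.

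(a) Each instance has at most $2N/r+12$ nodes, at most $2^{10r}$ times as many arcs as nodes, and costs in $\{0,\dots,2^{10r}\}$.

(b) For every $\rho\ge2^{10r}$, including $\rho=\infty$, the graph $\bar G$ is 3-colorable if and only if some instance has $z\le L$.

**Proof.** Put $Q=3^r$ and $\Delta=4r$.

*Groups.* Color $\bar G$ greedily with five colors, and split the color classes into $g\le N/r+5$ *groups* of at most $r$ nodes. Every group is an independent set. Two groups are *adjacent* if an edge of $\bar G$ joins them, so a group has at most $\Delta$ neighbors. Order the nodes of each group. A *pattern*, that is, one of the $Q$ words in $\{1,2,3\}^r$, then specifies a coloring of any group.

*Classes.* We partition the groups into *classes* so that:

- each class has at most $Q$ groups, and no two of them are adjacent;
- between two classes there is at most one adjacent pair of groups.

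Two classes with such a pair are called *joined*.

Start with $\lfloor g/Q\rfloor+(Q+1)\Delta^2+1$ empty classes and insert the groups one at a time. When inserting a group $S$, avoid:

- the full classes, of which there are at most $\lfloor g/Q\rfloor$;
- the classes containing a group within distance two of $S$, of which there are at most $\Delta^2$;
- the classes already joined to a class that contains a neighbor of $S$, of which there are at most $\Delta\cdot Q\Delta$.

Some class remains available. By the second rule, the neighbors of $S$ inserted so far lie in distinct classes, none of which receives $S$. By the third rule, none of these classes was already joined to the class receiving $S$. Both required properties are therefore preserved.

Discard the empty classes. Number the groups of each class $X$ from $0$ to $|X|-1$, and write $\iota(S)$ for the number of $S$.

*Step lengths.* A class is joined to at most $Q\Delta$ others. Greedily choose $\chi_X\in\{0,\dots,Q\Delta\}$ so that joined classes get different values. Put $\sigma_X=2Q^2\Delta+\chi_X\le3Q^2\Delta$. For joined classes $X,Y$ and integers $\alpha,\beta$ with $|\alpha|,|\beta|<Q$,

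$$\sigma_X\alpha=\sigma_Y\beta\quad\Longrightarrow\quad\alpha=\beta=0.\tag{6}$$

Indeed, the equation gives $2Q^2\Delta|\alpha-\beta|=|\chi_Y\beta-\chi_X\alpha|<2Q^2\Delta$. Thus $\alpha=\beta$, and then $\chi_X\ne\chi_Y$ forces both to vanish.

*Censuses.* A *census* specifies a multiset of $|X|$ patterns for each class $X$. A class has at most $2^{|X|+Q}$ such multisets, and

$$\sum_X(|X|+Q)\le2g+2Q^2\Delta^2\le 2N/r+10+32r^29^r\le2N/r+2^{6r+6}.$$

We generate one instance for each census.

*The digraph.* Fix a census. The digraph $D$ has a root $o$ and, for each class $X$, a set of $|X|$ *tokens* carrying the patterns of its multiset. It has three kinds of arcs.

1. For each token $i$ of a class $X$, add $(i,o)$ with cost $0$ and $(o,i)$ with cost $(|X|-1)\sigma_X$.
2. For each two tokens $i,j$ of the same class $X$, add $(i,j)$ and $(j,i)$, both with cost $-\sigma_X$.
3. For each unordered pair of joined classes $X,Y$, let $S\in X$ and $S'\in Y$ be the adjacent groups, and put $\tau=\sigma_Y\iota(S')-\sigma_X\iota(S)$. A token $i$ of $X$ and a token $j$ of $Y$ *clash* if giving their patterns to $S$ and $S'$, respectively, makes an edge monochromatic. For each clashing pair, add $(i,j)$ with cost $\tau-1$ and $(j,i)$ with cost $-\tau-1$.

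There are no parallel arcs, because the adjacent pair $S,S'$ is unique. Each pair of opposite arcs of the second or third kind is a negative cycle, which we call a *conflict*. Let $L$ be the number of conflicts. The root lies in none. A token lies in at most $Q+Q^2\Delta\le2Q^2\Delta$ conflicts, so $L\le gQ^2\Delta$.

All costs in $D$ have absolute value at most $R=3Q^3\Delta$. Apply Lemma 2.2. The resulting instance has $2g+2$ nodes and $3g+1+2L$ arcs. Its costs lie between $0$ and $2R=24r\cdot27^r\le2^{10r}$. This proves (a). Part (b) follows from the next claim.

**Claim.** Let $\rho\ge2^{10r}$. Some proper coloring of $\bar G$ uses the census patterns, with their multiplicities, in every class if and only if $z\le L$.

**Necessity:** Match the tokens of each class to its groups according to the coloring. Put $\pi_o=0$, and put $\pi_i=\sigma_X\iota(S)$ if the token $i$ is matched to $S\in X$. This potential satisfies all arcs of the first kind and one arc of each conflict of the second kind.

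Consider a clashing pair $i,j$, with $S,S',\tau$ as in the construction. Since the coloring is proper, we cannot have both $i$ matched to $S$ and $j$ matched to $S'$. By (6), the integer $\pi_j-\pi_i$ differs from $\tau$. Hence one arc of this conflict is satisfied too. So $\pi$ violates at most $L$ arcs, and $z\le L$.

**Sufficiency:** Suppose that deleting a node set $J$ and an arc set $F$ destroys all negative cycles of $D$, with $|F|+\rho|J|\le L$. The conflicts are arc-disjoint and all of them are destroyed, so $L\le|F|+2Q^2\Delta|J|$. Since $\rho>2Q^2\Delta$, the set $J$ is empty and $F$ consists of exactly one arc from each conflict.

By Lemma 2.1, some potential with $\pi_o=0$ satisfies all remaining arcs. The $|X|$ tokens of a class $X$ then have potentials in $[0,(|X|-1)\sigma_X]$ that are pairwise at least $\sigma_X$ apart. These potentials must be $0,\sigma_X,\dots,(|X|-1)\sigma_X$ in some order. Give each group $S\in X$ the pattern of the token with potential $\sigma_X\iota(S)$.

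Suppose that an edge between groups $S$ and $S'$ is monochromatic. Their tokens $i,j$ then clash, and $\pi_j-\pi_i=\tau$. This violates both arcs of their conflict, although only one was deleted. The coloring is therefore proper. □

Call an integer-valued function $q$ *regular* if it is computable in time polynomial in $n$ and satisfies $1\le q(n)\le n$ and $q(n)\le q(n+1)\le q(n)+1$. Examples are $n$, $\lceil\sqrt n\,\rceil$, and the minimum of $n$ and any fixed positive integer.

**Theorem 4.3.** Under ETH, there is an absolute constant $\delta>0$ with the following property. Let $q$ be regular, and let $\rho(n)\ge q(n)$ be infinite or computable in time polynomial in $n$. Then no algorithm solves, in $O^*\big((q(n)+1)^{\delta n}\big)$ time, all $n$-node assignment instances with fixing penalty $\rho(n)$, costs in $\{0,\dots,q(n)\}$ and at most $3nq(n)$ arcs.

**Proof.** Take $\gamma$ from Lemma 2.3. Put $r_0=\lceil8/\gamma\rceil$ and $\delta=\gamma/(640r_0)$, and suppose that such an algorithm exists.

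*Case 1: $q(n)<2^{10r_0}$ for all $n$.* We use a variant of the node cover reduction in [2]. Replace each node of $\bar G$ by a triangle with one node per color, and join the equally colored copies of adjacent nodes. The new graph has $3N$ nodes and at most $9N$ edges. It has a node cover of size at most $2N$ exactly when $\bar G$ is 3-colorable.

For each node $v$ of the new graph, give $D$ two nodes $v^-,v^+$ and an arc $(v^-,v^+)$. For each edge $uv$, add $(u^+,v^-)$ and $(v^+,u^-)$. All costs are $-1$.

Deleting the arcs $(v^-,v^+)$ of a node cover destroys all cycles. Conversely, any solution must destroy the cycle $u^-u^+v^-v^+$ of every edge $uv$. Charge a deleted node $v^\pm$, or a deleted arc leaving $v^\pm$, to $v$. The charged nodes form a cover. Hence $z$ equals the minimum size of a node cover for every $\rho\ge1$.

Lemma 2.2 with $R=1$ gives an instance with $n=12N$ nodes, at most $27N$ arcs and costs in $\{0,1\}$. It is solved in $O^*(2^{120r_0\delta N})$ time, contradicting Lemma 2.3.

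*Case 2: $q(n)\ge2^{10r_0}$ for all large $n$.* Define $r(n)=\lfloor(\log_2q(n))/10\rfloor$. Given a large $N$, let $n$ be the least even integer with $n\,r(n)\ge4N$, and put $r=r(n)$. Since $n$ tends to infinity with $N$, we have $r\ge r(n-2)\ge r_0$. Regularity gives $r\le r(n-2)+1\le2r(n-2)$. Therefore

$$4N\le nr\le4(n-2)\,r(n-2)<16N.$$

Apply Proposition 4.2 with this $r$. Each instance has at most $n/2+12\le n$ nodes, and we add isolated pairs $i,i'$ until it has exactly $n$. Since $2^{10r}\le q(n)\le\rho(n)$, the assumed algorithm applies and part (b) of the proposition holds.

We have $\log_2(q(n)+1)\le10(r+1)\le20r$. Each instance is therefore solved in $O^*(2^{320\delta N})$ time, and $320\delta\le\gamma/2$. Moreover $2^{6r}\le n^{0.6}=o(N)$, so there are at most $2^{\gamma N/4+o(N)}$ instances. The total time is $2^{3\gamma N/4+o(N)}$, again contradicting Lemma 2.3. □

**Corollary 4.4.** Assume ETH for randomized algorithms. There is $\delta'>0$ such that no randomized algorithm, given an instance of (2) and $\varepsilon\in(0,1/2]$, finds a $(1+\varepsilon)$-approximate solution with probability at least $1/2$ in $O^*((1/\varepsilon)^{\delta'n})$ time.

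**Proof.** The proof of Theorem 4.3 also applies to randomized algorithms, because a returned set can be checked in polynomial time. Take $q(n)=n$ and $\rho=\infty$. All solutions have integer penalties and $z\le n^2/4$, so $\varepsilon=1/n^2$ yields an optimal solution. Thus $\delta'=\delta/2$ works. □

**Remark 1.** In an assignment instance, every useful modification changes a bound by exactly $1$. Hence Theorem 4.3 with $\rho=\infty$ also holds for the $l_1$ problem of [8]. Theorem 3.2, Proposition 3.4 and Theorem 3.5 apply to that problem as well, with the residual capacities as penalties.

## 5. Comparison of results

The hard instances in [2] are assignment networks in which only lower bounds may change. They can be solved in $O^*(2^{n/2})$ time by enumeration. Theorem 4.3 shows that, under ETH, such networks need $n^{\Omega(n)}$ time when only upper bounds may change, even with unit penalties and costs at most $n$. Together with Theorem 4.1, it also describes the range of prices in which both kinds of bounds may change.

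Bérczi et al. [3] show that deleting $k$ arcs to destroy all negative cycles is W[1]-hard in $k$. Their branching algorithm takes $O^*(n^k)$ time on general digraphs. For $k=\Theta(n)$, the range that arises with cheap lower bounds, this is $n^{\Theta(n)}$, whereas Theorem 3.2 gives $2^{O(n)}$. The methods of Section 3 are adapted from [4, 5, 10, 14]. What we need from them is an explicit dependence on the dimension.

The closest hardness result we know is due to Socała [15]. It excludes $2^{o(n\log n)}$ time for channel assignment under ETH. A separation constraint $|\pi_i-\pi_j|\ge d$ can be written as a negative cycle of two arcs, so the extreme case of frozen lower bounds and unrestricted costs could also be derived from that theorem. However, its reduction uses separations of exponential size. Theorem 4.3 limits the costs, the average degree and the price $\rho$ simultaneously, and obtains the right order of the exponent for each of them.

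Proposition 4.2 borrows three ideas. Grouping variables is used by Traxler [16] and by Cygan et al. [6], and guessing multiplicities is used in [6] for subgraph isomorphism. The classes form a harmonious coloring [12] with bounded class sizes. The step lengths (6) combine these ideas so that a clash is excluded by a single pair of arcs of small cost.

## 6. Conclusion and Future Research

We asked whether adjustable lower bounds make the sum-type CaIMCF problem easier. Under ETH, they do on assignment networks. With unrestricted costs, the time is $2^{\Theta(n)}$ at any fixed price and $n^{\Theta(n)}$ when lower bounds are frozen. In between, the optimal base is polynomially related to $1+\min\{\rho,C,n\}$. On general networks, every fixed accuracy can be reached in randomized single-exponential time.

Our bounds determine the exponent only up to a constant factor. It remains open whether the base $5q$ can be reduced to $O(q^{1-\eta})$ for some $\eta>0$, and whether Theorem 3.5 has a deterministic counterpart.
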